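# One Number Can Cost a Whole Dataset: Nearly Tight Bounds for Private Cross-Hospital Statistics Without a Fusion Center

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph and ranking models for electronic health records (EHRs) are trained on pairs of records, and the two records of a pair may belong to different hospitals. A trusted fusion center can estimate the mean of any bounded pairwise function to accuracy $\alpha$, with $\varepsilon$-differential privacy, from $O(1/\alpha^2+1/(\alpha\varepsilon))$ records. This paper determines, up to logarithmic factors, how many records two hospitals need in the worst case when there is no center and privacy is information-theoretic. For $d$-bit records the answer is $\tilde\Theta(d^{3/2}/(\alpha^2\varepsilon))$. This holds under $(\varepsilon,\delta)$-privacy with $\varepsilon\le 1$ and $0<\delta\le\varepsilon(\alpha/d)^3$, provided that $d$ is at least polylogarithmic in $d/\alpha$. The lower bound allows unlimited interaction and computation, and it holds for a function with polynomial-size circuits. It matches the cost of publishing a synthetic dataset that is accurate against every possible record of the other hospital. The same lower bound applies to finding a stationary point of a one-parameter cross-hospital ranking loss.

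## 1 Introduction

EHR data are spread over hospitals that cannot pool them. Bi et al. [1] proposed FD-GATDR, a graph attention network for doctor recommendation, trained with the Bayesian personalized ranking (BPR) loss [2] over a peer-to-peer network. Their aim is to reach the performance of a fictitious fusion center while the hospitals exchange only non-sensitive statistics. Their convergence theorem treats a sum of local losses. A fusion center, however, can also use edges and ranking pairs that join records from two hospitals. This study asks what such terms cost when "non-sensitive" means differentially private [3].

There is a simple way to handle them. One hospital publishes a private synthetic dataset [12–14], and the other evaluates the term on it. The synthetic data must be accurate against each of the $2^d$ possible records of the other hospital. In the worst case this takes about $d^{3/2}/(\alpha^2\varepsilon)$ records [15]. The method looks wasteful, because it answers exponentially many queries to obtain one number. Without privacy, sending $O(1/\alpha^2)$ records would be enough. We show that, in the worst case, the method is nevertheless nearly optimal.

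McGregor et al. [4] proved that two private parties incur an error of about $\sqrt n$ on the inner product of $n$ bits. Haitner et al. [5, 6] sharpened this bound and extended it to the computational setting. An error of $\sqrt n$ is of the same order as the sampling error. McGregor et al. also obtained a linear gap under pure privacy from communication complexity, which for our problem is only $O(d/\alpha^2)$. Recent work gives bounds for two-party compatibility testing under pure privacy [7] and for selection from private aggregates [8]. Pairwise statistics have been studied in the local model [9, 10] and with secure computation [11]. The closest work is that of Ghazi et al. [10], who relate pairwise statistics to linear queries in the local model. There each party holds one record, so lower bounds do not carry over to hospitals that process their records jointly.

Our proof uses several known ideas. The split into cohorts follows Bun, Ullman and Vadhan [15], and Lemma 2 is a score argument of the kind used in [16, 17]. Lemma 1 combines sparse constructions of limited independence [21] with the moment method for two-source extractors [19, 20]. Lemma 3 bounds max-information about a *population parameter*, whereas Rogers et al. [18] bound it for a sample from a fixed distribution.

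The paper makes the following contributions.

- **A nearly tight bound.** Let the hospitals hold records of $d_1$ and $d_2$ bits. Suppose that both lengths are at least polylogarithmic and that $\delta$ is polynomially small (Assumption 1). For some pairwise statistic, either hospital 1 needs $\tilde\Omega(\sqrt{d_1}\,d_2/(\alpha^2\varepsilon))$ records or hospital 2 needs $\tilde\Omega(\sqrt{d_2}\,d_1/(\alpha^2\varepsilon))$. Synthetic data matches both thresholds.
- **Pure privacy.** For $\delta=0$ the lower bound becomes $\tilde\Omega(d_1d_2/(\alpha^2\varepsilon))$, which is nearly tight for constant $\alpha$.
- **A bound for every Boolean kernel.** Announcing an estimate of small constant error, with $\delta=o(1/n^2)$, takes at least of the order of the fourth root of the kernel's VC dimension in records.
- **Consequences.** The main bound applies to training a ranking loss and to every tree network. It also shows that, for long records, low randomized communication does not imply two-party privacy.

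All lower bounds concern information-theoretic privacy. Secure computation avoids them, given cryptographic assumptions [6] or an honest majority with pairwise private channels [23].

## 2 Cross-Hospital Statistics Using EHR

Throughout, $0<\alpha\le 1/2$ and $0<\varepsilon\le1$. We write $d=\max(d_1,d_2)$ and $\ell=\log_2(2d/\alpha)$. A tilde hides powers of $\ell$ and, when $\delta>0$, of $\log(1/\delta)$. Vector norms are Euclidean.

### 2.1 Data Heterogeneity

**Definition 1. Pairwise Statistic.** Hospital $h\in\{1,2\}$ holds $n_h\ge1$ independent records from an unknown distribution $P_h$ on $\{0,1\}^{d_h}$. A *kernel* is a public function $K:\{0,1\}^{d_1}\times\{0,1\}^{d_2}\to[-1,1]$. Its statistic is
$$T=\mathbb E_{(a,b)\sim P_1\times P_2}\,K(a,b).$$

Examples include a cross-hospital AUC, a bounded ranking loss and an average attention score. No relation between $P_1$ and $P_2$ is assumed.

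The average of $K$ over all $n_1n_2$ pairs has mean $T$ and variance at most $1/n_1+1/n_2$. One record changes it by at most $2/\min(n_1,n_2)$. A fusion center can therefore add Laplace noise and succeed with $O(n_0)$ records per hospital, where
$$n_0=1/\alpha^2+1/(\alpha\varepsilon).$$

### 2.2 Data Privacy

**Definition 2. Private Protocol.** The hospitals use private coins and exchange any finite number of finite messages, which form the transcript $\Pi$. The protocol is *$(\varepsilon,\delta)$-private* if
$$\Pr[\Pi\in E]\le e^\varepsilon\Pr[\Pi'\in E]+\delta$$
for every set $E$, whenever $\Pi$ and $\Pi'$ come from inputs that differ in one record. One hospital then computes an estimate $\hat T$ from the transcript, its own records and its own coins. The protocol is *$\alpha$-accurate* if $\Pr[|\hat T-T|\le\alpha]\ge2/3$ for all $P_1,P_2$.

The estimate need not be private or announced, which only strengthens a lower bound. We use the standard *rectangle property*. For each $\pi$, the indicator of $\Pi=\pi$ is a function of hospital 1's records and coins, multiplied by a function of hospital 2's records and coins.

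## 3 Federated Decentralized Estimation

Sections 3.1–3.3 construct the hard instance. Section 3.4 states the results and can be read first.

### 3.1 Record Embedding

Set
$$q=2\lceil5\ell\rceil,\quad M=4^q,\quad k=2q+3,\quad \Lambda=\lceil2\sqrt q\,\rceil,\quad R=1600\Lambda^6+1,$$
$$D_h=\Big\lfloor\frac{d_h}{2R}\Big\rfloor,\qquad t_h=4\Big\lfloor\frac{D_h}{16k}\Big\rfloor .$$
Lemma 1 provides embeddings $\chi_h:\{\pm1\}^{D_h}\to\{\pm1\}^M$. Each coordinate is a product of an odd number, at most $k$, of input bits. On a uniform input the coordinates are $t_h$-wise independent. Define
$$Z(x,y)=\frac{\langle\chi_1(x),\chi_2(y)\rangle}{\sqrt M},\qquad K_0(x,y)=\operatorname{clip}\big(Z(x,y)/\Lambda\big),$$
where $\operatorname{clip}$ is projection onto $[-1,1]$. Thus $Z$ has the form of a scaled dot-product attention score. Both functions are odd in $x$.

### 3.2 Cross-Hospital Kernel

Let $J=\lfloor t_2/q^4\rfloor$ and $H=\Lambda2^q$. Records are built from *visits*.

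- A visit at hospital 1 is a triple $(G,x,u)$, with $G\in[J]$, $x\in\{\pm1\}^{D_1}$ and $u\in\{-H+1,\dots,H\}$.
- A visit at hospital 2 is a pair $(y,v)$, with $y\in\{\pm1\}^{D_2}$ and $v\in\{\pm1\}^J$.

Two visits receive the score
$$K_1=v_G\cdot\operatorname{sign}\big(\langle\chi_1(x),\chi_2(y)\rangle-u+\tfrac12\big).$$
Its average over a uniform $u$ is exactly $v_GK_0(x,y)$.

A record consists of $R$ visits. The kernel $K$ pairs the visits of two records in order and takes the majority of the $R$ scores. It equals $1$ on invalid encodings. Under Assumption 1 below, a visit takes at most $2D_h$ bits, so a record fits in $d_h$ bits. The kernel has circuits of size polynomial in $d/\alpha$.

### 3.3 Patient Populations

Set
$$g=\lfloor\alpha^{-2}\rfloor,\qquad N_1=gJ,\qquad N_2=g\lfloor t_1/q^4\rfloor,\qquad\eta=1/(4k).$$

**Cohorts.** Hospital 1 has $N_1$ cohorts, divided into $J$ groups of size $g$. Hospital 2 has $N_2$ cohorts. The cohorts have independent standard Gaussian parameters, $\sigma_i\in\mathbb R^{D_1}$ at hospital 1 and $\tau_j\in\mathbb R^{D_2}$ at hospital 2. A *reading* of a vector $\theta$ is $\operatorname{sign}(\theta+\eta z)$, taken coordinatewise, for a fresh standard Gaussian $z$.

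**Labels.** For a group $G$ and a cohort $j$, take independent readings $x_i$ of $\sigma_i$ and $y$ of $\tau_j$. Put
$$U_{G,j}=\frac1{\sqrt g}\sum_{i\in G}K_0(x_i,y),\qquad m_{G,j}=\frac12\,\mathbb E\big[\operatorname{clip}(U_{G,j}/\Lambda)\,\big|\,\sigma,\tau\big].$$
Fix a sign $\zeta\in\{\pm1\}$. Given the parameters, draw independent labels $v_{G,j}\in\{\pm1\}$ with means $\zeta m_{G,j}$.

**Records.** The parameters and labels determine the populations. A visit at hospital 1 picks a uniform cohort $i$ and contains its group, a reading of $\sigma_i$ and a uniform $u$. A visit at hospital 2 picks a uniform cohort $j$ and contains a reading of $\tau_j$ and the labels $(v_{G,j})_{G\in[J]}$. The distribution $P_h$ is the law of $R$ independent visits.

With high probability $\zeta T>\alpha$, so an accurate protocol finds $\zeta$. To do so it must reveal about $t_h$ bits on some single cohort. Under privacy this takes roughly $\sqrt{t_h}/\varepsilon$ visits from that cohort, and hence $N_h\sqrt{t_h}/\varepsilon$ visits in all. Appendix B makes this precise.

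### 3.4 Sample Complexity

Let $C$ be a sufficiently large absolute constant.

**Assumption 1.** The parameters satisfy:

1. $\min(d_1,d_2)\ge\ell^C$;
2. $0\le\delta\le\varepsilon(\alpha/d)^3$.

**Algorithm 1: Synthetic Record Exchange**

1. Hospital 1 privately computes and sends a distribution $\tilde P$ that approximates its data on all queries $K(\cdot,b)$.
2. Hospital 2 averages $\mathbb E_{a\sim\tilde P}K(a,b)$ over its records $b$.
3. Hospital 2 adds Laplace noise of scale $2/(\varepsilon n_2)$ and announces the rounded result.

The upper bound follows directly from known results on query release.

**Theorem 1 (Upper Bound).** *Let $K$ be any kernel and let $0<\delta\le1/2$. Algorithm 1 is $(\varepsilon,\delta)$-private and $\alpha$-accurate if $n_2\ge Cn_0$ and*
$$n_1\ge\frac{C\sqrt{d_1}\,(d_2+\ell)\log(1/\delta)}{\alpha^2\varepsilon}.$$
*For $\delta=0$, the last condition is replaced by $n_1\ge Cd_1d_2/(\alpha^3\varepsilon)$. The same statements hold with the hospitals exchanged.*

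The main result is the converse.

**Theorem 2 (Lower Bound).** *Under Assumption 1, every $(\varepsilon,\delta)$-private, $\alpha$-accurate protocol for the $\pm1$-valued kernel of Section 3.2 has*
$$n_1\ge\frac{\sqrt{d_1}\,d_2}{\alpha^2\varepsilon\,\ell^C}\qquad\text{or}\qquad n_2\ge\frac{\sqrt{d_2}\,d_1}{\alpha^2\varepsilon\,\ell^C}.$$
*If $\delta=0$, then $\max(n_1,n_2)\ge d_1d_2/(\alpha^2\varepsilon\,\ell^C)$.*

This kernel was designed to be hard. A weaker polynomial bound holds for every Boolean kernel of large VC dimension.

**Theorem 3 (Arbitrary Kernels).** *There is an absolute constant $c>0$ with the following property. Let $K$ be $\pm1$-valued, and suppose that the functions $K(a,\cdot)$ shatter a set of $2D$ records. Let $n_1=n_2=n$ and $\delta\le c/n^2$. Then every $(1,\delta)$-private, $\frac1{10}$-accurate protocol that announces its estimate in the transcript has $n\ge cD^{1/4}$.*

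For example, this covers the kernel that asks whether patient $a$ has service code $b$, when there are $2D$ codes and any set of codes can occur.

## 4 Case Study

This section derives consequences of the theorems. Table 1 compares the settings.

**Table 1.** Worst-case number of records per hospital, for $d_1=d_2=d$ under Assumption 1.

| Setting | Records |
|---|---|
| Two hospitals, no privacy | $O(1/\alpha^2)$ |
| Private fusion center | $O(1/\alpha^2+1/(\alpha\varepsilon))$ |
| Two private hospitals, $\delta>0$ | $\tilde\Theta(d^{3/2}/(\alpha^2\varepsilon))$ |
| Two private hospitals, $\delta=0$, constant $\alpha$ | $\tilde\Theta(d^2/\varepsilon)$ |

### 4.1 Comparisons with Global Training

Freeze the kernel of Theorem 2 and train one weight $w$ with the BPR-type loss
$$f(w)=\mathbb E\log\big(1+e^{-wK(a,b)}\big).$$
This loss is convex, smooth and nonnegative. Since $K=\pm1$, we have $2f'(w)=\tanh(w/2)-T$. A weight with $|f'(w)|\le\alpha/2$ therefore gives an $\alpha$-accurate estimate of $T$. Hence Theorem 2 applies to every private training algorithm that finds such a weight with probability $2/3$. A fusion center needs only $O(n_0)$ records.

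The exponent $3/2$ is also the largest possible one for statistics that a center estimates from few records. Suppose that some algorithm estimates a $[-1,1]$-valued function of $(P_1,P_2)$ within $\alpha$, with probability $1-\alpha$, from $r$ records per hospital. Its expected clipped output is a kernel on $r$-tuples of records, and the statistic of that kernel is within $3\alpha$ of the target. Theorem 1 then gives accuracy $4\alpha$ from $\tilde O(r^{5/2}d^{3/2}/(\alpha^2\varepsilon))$ records.

### 4.2 Comparisons with Larger Networks

The experiment in [1] connects six regions along a path. Consider any tree network in which each hospital's view is $(\varepsilon,\delta)$-private with respect to the records of the others. Theorem 2 then holds for any two of its hospitals.

To see this, fix the data of all other hospitals and choose an edge that separates the two. The messages on this edge are seen by both endpoints, so they are private for the records on both sides. They therefore form a protocol in the sense of Definition 2. No collusion is needed.

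### 4.3 Comparisons with Non-Private Protocols

McGregor et al. [4] convert *deterministic* low-communication protocols for functions of sensitivity 1 into private protocols with little additional error. For long records, no such conversion exists for randomized protocols.

In Theorem 2, take $n$ large, $\alpha=1/2$, $d_1=n^2$ and $d_2=\lceil\ell^C\rceil$. The function
$$F=\frac1{2n}\sum_{r,s=1}^nK(a_r,b_s)$$
has sensitivity 1. Hospital 2 can send $O(1)$ random records, which take $\operatorname{polylog}(n)$ bits. On every input, hospital 1 then estimates $F$ within $n/100$ with probability $0.99$.

In contrast, every $(1,n^{-7})$-private protocol errs by more than $n/5$, with probability above $1/4$, on some input. Otherwise $2\hat F/n$ would be a $\frac12$-accurate estimate of $T$, by the variance bound in Section 2.1. This contradicts Theorem 2.

## 5 Conclusion

This paper determined, up to logarithmic factors and under Assumption 1, the worst-case cost of a pairwise statistic for two hospitals with approximate differential privacy. For the hardest kernels, interaction saves essentially nothing over publishing synthetic data. The logarithmic factors were not optimized. The sharp cost of specific scores, including the additive attention of [1], remains open. So does the range of $\delta$ between Assumption 1 and $o(1/n)$.

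## References

1. L. Bi, Y. Wang, F. Zhang, Z. Liu, Y. Cai, E. Zhao. FD-GATDR: A federated-decentralized-learning graph attention network for doctor recommendation using EHR. arXiv:2207.05750.
2. S. Rendle, C. Freudenthaler, Z. Gantner, L. Schmidt-Thieme. BPR: Bayesian personalized ranking from implicit feedback. UAI 2009.
3. C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
4. A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS 2010.
5. I. Haitner, N. Mazor, J. Silbak, E. Tsfadia. On the complexity of two-party differential privacy. STOC 2022.
6. I. Haitner, N. Mazor, J. Silbak, E. Tsfadia, C. Yan. Mildly accurate computationally differentially private inner product protocols imply oblivious transfer. arXiv:2502.15629.
7. M. Haghifam, K. K. Patel, A. Blum, G. Fanti, J. Ziani. Should we combine our data? Algorithms and limits for privately assessing data sharing. arXiv:2611.03599.
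8. H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, S. Zhou. Complexity of differentially private selection via federated APIs. arXiv:2610.38789.
9. J. Bell, A. Bellet, A. Gascón, T. Kulkarni. Private protocols for U-statistics in the local model and beyond. AISTATS 2020.
10. B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sealfon. On computing pairwise statistics with local differential privacy. NeurIPS 2023.
11. Q. Sinh, J. Ramon. Accurate, private, secure, federated U-statistics with higher degree. arXiv:2603.01986.
12. M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
13. M. Hardt, K. Ligett, F. McSherry. A simple and practical algorithm for differentially private data release. NeurIPS 2012.
14. A. Blum, K. Ligett, A. Roth. A learning theory approach to non-interactive database privacy. STOC 2008.
15. M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
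16. C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
17. T. T. Cai, Y. Wang, L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152.
18. R. Rogers, A. Roth, A. Smith, O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. FOCS 2016.
19. B. Chor, O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. SIAM J. Comput., 1988.
20. R. Raz. Extractors with weak random seeds. STOC 2005.
21. A. Siegel. On universal classes of extremely random constant-time hash functions. SIAM J. Comput., 2004.
22. M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
23. M. Ben-Or, S. Goldwasser, A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. STOC 1988.

## A Supporting Lemmas

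**Lemma 1 (Sparse Embedding).** *Let $M=4^q$ and $k=2q+3$, and let $t$ be even with $2\le t\le D/(4k)$. There is a map $\chi:\{\pm1\}^D\to\{\pm1\}^M$ whose coordinates are products of an odd number, at most $k$, of bits. On a uniform input, these coordinates are $t$-wise independent uniform signs. For every $w\in\mathbb R^M$:*

*(a) if $x$ is uniform and $r\le t$ is even, then $\mathbb E\langle w,\chi(x)\rangle^r\le r^{r/2}\|w\|^r$;*

*(b) if $\nu$ is a measure of mass at most 1 with $\nu(x)\le e^t2^{-D}$ for all $x$, then $\sum_x\nu(x)|\langle w,\chi(x)\rangle|\le e\sqrt t\,\|w\|$.*

*Proof.* For each coordinate, draw $k$ indices independently and uniformly, and multiply those bits. Repeated indices cancel in pairs, so an odd number remain.

The product of $s\le t$ given coordinates is constant only if their $ks$ indices can be matched into equal pairs. This has probability at most $(ks/D)^{ks/2}\le2^{-ks}$. Since $\sum_{s\ge1}M^s2^{-ks}=1/7$, some choice makes all these products nonconstant. They then have mean zero, which gives $t$-wise independence.

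Moments of order at most $t$ equal those of independent signs, so (a) is Khintchine's inequality. By Hölder's inequality, the sum in (b) is at most $(e^t\,\mathbb E\langle w,\chi(x)\rangle^t)^{1/t}$, and (a) applies. ∎

We use the following standard consequence of privacy. If $\Pi$ and $\Pi'$ come from neighboring inputs and $|Y|\le B$, then
$$|\mathbb EY(\Pi)-\mathbb EY(\Pi')|\le2\varepsilon\,\mathbb E|Y(\Pi')|+2\delta B.\tag{1}$$
To prove it, integrate the privacy inequality over the level sets of the positive and negative parts of $Y$, and use $e^\varepsilon-1\le2\varepsilon$.

**Lemma 2 (Transcript Gradient).** *Let one hospital hold $n$ independent items. With probability $1/N$, an item is a randomized function of $\theta+\eta z$, where $\theta\in\mathbb R^D$ and $z$ is a fresh standard Gaussian. Otherwise its law does not depend on $\theta$. Let the other hospital's input be independent, with a law that does not depend on $\theta$. Suppose that the transcript is $(\varepsilon,\delta)$-private with respect to one item, and let $p(\pi\mid\theta)$ be its law. Then, for every $\theta$ and every set $E$,*
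$$\sum_{\pi\in E}\|\nabla_\theta p(\pi\mid\theta)\|\le\frac{2n}{\eta N}\Big(\varepsilon\,p(E\mid\theta)+\delta\sqrt D\Big).$$
*If $\delta=0$, then also $p(\pi\mid\theta)\le e^{2\varepsilon n/N}p(\pi\mid\theta')$ for all $\pi,\theta,\theta'$.*

*Proof.* Let $I_r$ indicate that item $r$ is of the first kind, and let $z_r$ be its noise. Differentiating the Gaussian density gives
$$\nabla p(\pi\mid\theta)=\eta^{-1}\sum_r\mathbb E\big[I_rz_r\mathbf 1\{\Pi=\pi\}\big].$$
Let $\phi(\pi)$ be the unit vector along this gradient if $\pi\in E$ and the gradient is nonzero. Otherwise let $\phi(\pi)=0$. The sum to be bounded equals $\eta^{-1}\sum_r\mathbb E[I_r\langle\phi(\Pi),z_r\rangle]$.

Let $\Pi'$ be the transcript after item $r$ is replaced by an independent copy. It has the law of $\Pi$ and is independent of $(I_r,z_r)$. Therefore
$$\mathbb E[I_r\langle\phi(\Pi'),z_r\rangle]=0,\qquad\mathbb E[I_r|\langle\phi(\Pi'),z_r\rangle|]\le p(E\mid\theta)/N.$$
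Condition on both inputs and on $(I_r,z_r)$, and apply (1) with $B=I_r\|z_r\|$. Since $\mathbb EB\le\sqrt D/N$, the first claim follows.

For the second claim, change $\theta$ to $\theta'$ in one item at a time. Each change moves the law of that item by at most $1/N$ in total variation. As a function of that item, the probability of $\pi$ varies by a factor of at most $e^\varepsilon$. Each step therefore costs a factor of at most $1+(e^\varepsilon-1)/N\le e^{2\varepsilon/N}$. ∎

**Lemma 3 (Flat Posterior).** *Let $\theta$ have the standard Gaussian law $\gamma$. Let $O$ be countably valued, with likelihoods $p(o\mid\theta)$ that are Lipschitz in $\theta$. Write $f_o(\theta)=p(o\mid\theta)/p(o)$ for the posterior density. Suppose that all measurable sets $E_o$ satisfy*
$$\sum_o\int_{E_o}\|\nabla p(o\mid\theta)\|\,d\gamma\le L\Pr[\theta\in E_O]+\beta.\tag{2}$$
*Then, for every even $s\ge\max(2,128L^2)$,*
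$$\Pr[f_O(\theta)>e^s]\le2^{-s/2}+12\beta/\sqrt s.$$

*Proof.* By the Gaussian isoperimetric inequality [22], a set of measure $a\le1/2$ has Gaussian boundary measure at least $\frac a2\sqrt{\ln(1/a)}$.

Let $r\ge1$. By Markov's inequality, every level set $\{f_o>u\}$ with $u\ge e^r$ has measure at most $e^{-r}$. The co-area inequality for $(f_o-e^r)_+$ then gives
$$\int_{f_o>e^r}\|\nabla f_o\|\,d\gamma\ \ge\ \frac{\sqrt r}2\int(f_o-e^r)_+\,d\gamma\ \ge\ \frac{\sqrt r}4\int_{f_o>e^{r+1}}f_o\,d\gamma.$$
Put $F(r)=\Pr[f_O(\theta)>e^r]$. Multiply by $p(o)$, sum over $o$ and use (2). This yields
$$F(r+1)\le\frac4{\sqrt r}\big(LF(r)+\beta\big).$$
For $r\ge s/2$, the right side is at most $F(r)/2+4\beta\sqrt{2/s}$. Iterate from $r=s/2$ to $r=s$. ∎

For the instance of Section 3, taking $C$ large in Assumption 1 makes $q$ as large as we wish. It also ensures
$$t_h=\Theta(d_h/q^4),\qquad t_h\ge q^8,\qquad J,N_2\ge q^4.$$
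Below, $o(1)$ refers to $q\to\infty$, uniformly in the other parameters.

Define
$$\kappa_{ij}=\mathbb E[K_0(x,y)\mid\sigma_i,\tau_j],\qquad W_{G,j}=g^{-1/2}\sum_{i\in G}\kappa_{ij},$$
where $x$ and $y$ are readings of $\sigma_i$ and $\tau_j$. Unconditionally, these readings are independent and uniform.

**Lemma 4 (Signal).** *Under Assumption 1, for $r\in\{1,2\}$,*
$$\mathbb E|K_0-Z/\Lambda|^r\le2^{-q},\qquad\mathbb E|m_{G,j}-W_{G,j}/(2\Lambda)|^r\le2^{-q}.\tag{3}$$
*For either sign $\zeta$, the populations of Section 3.3 satisfy $\zeta T>\alpha$ with probability $1-o(1)$.*

*Proof.* Lemma 1(a) gives $\mathbb EZ^q\le q^{q/2}$. Given $y$, the summands $K_0(x_i,y)$ of $U_{G,j}$ are independent, symmetric and bounded by 1. Hence $\mathbb EU_{G,j}^q\le q^{q/2}$ as well. Now (3) follows from $|\operatorname{clip}(u)-u|^r\le u^q$, the bound $\Lambda\ge2\sqrt q$, and Jensen's inequality.

Two readings of one standard Gaussian vector have coordinatewise correlation
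$$\rho=1-\frac2\pi\arccos\frac1{1+\eta^2}\ge1-\eta.$$
Distinct coordinates of $\chi_h$ are distinct monomials, so the cross terms vanish in the second moment below. Thus
$$\mathbb E\big(\mathbb E[Z\mid\sigma_i,\tau_j]\big)^2\ge\rho^{2k}\ge1-2k\eta=1/2.$$
By (3), $\mathbb E\kappa_{ij}^2\ge(1-o(1))/(2\Lambda^2)$.

Given $\tau_j$, the $\kappa_{ij}$ are independent and centered. Hence $\mathbb EW_{G,j}^2=\mathbb E\kappa_{ij}^2\le1$. Using (3) again,
$$\zeta\,\mathbb E[v_{G,j}W_{G,j}]=\mathbb E[m_{G,j}W_{G,j}]\ge\frac{\mathbb E\kappa_{ij}^2}{2\Lambda}-2^{-q/2}\ge\frac1{5\Lambda^3}.$$

The mean score of a pair of visits is
$$T_1=\frac1{\sqrt g}\cdot\frac1{JN_2}\sum_{G,j}v_{G,j}W_{G,j}.$$
Two terms are independent if they differ in both $G$ and $j$. So $\sqrt g\,T_1$ has variance at most $1/J+1/N_2=o(\Lambda^{-6})$. By Chebyshev's inequality, with probability $1-o(1)$,
$$\zeta T_1\ge\frac{\alpha}{10\Lambda^3}\ge\frac{4\alpha}{\sqrt R}.$$

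Finally, $T=\psi(T_1)$, where $\psi(u)$ is the mean of the majority of $R$ independent signs of mean $u$. The function $\psi$ is odd. Its derivative is a positive multiple of $(1-u^2)^{(R-1)/2}$, so it is increasing and concave on $[0,1]$. Hoeffding's inequality gives $\psi(2/\sqrt R)\ge1-2e^{-2}>1/2$. Since $2\alpha\le1$, concavity gives $\psi(4\alpha/\sqrt R)>\alpha$. ∎

## B Proofs of Theorems

### B.1 Proof of Theorem 1

Let $\mathcal Q$ be a family of $[-1,1]$-valued queries on a finite set $\mathcal U$. Private multiplicative weights [12, 13] is $(\varepsilon,\delta)$-private. With probability $0.9$, it returns a distribution that matches all empirical query means within $\alpha/4$, given
$$O\Big(\frac{\sqrt{\log|\mathcal U|}\,\log(|\mathcal Q|\log|\mathcal U|/\alpha)\log(1/\delta)}{\alpha^2\varepsilon}\Big)$$
records. For $\delta=0$, the mechanism of [14] does the same from $O(\log|\mathcal U|\log|\mathcal Q|/(\alpha^3\varepsilon))$ records. Use these in step 1, with $|\mathcal U|=2^{d_1}$ and $|\mathcal Q|\le2^{d_2}$.

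The average in step 2 has sensitivity $2/n_2$, so the transcript is private for both hospitals. The sampling error and the Laplace noise are each at most $\alpha/4$ with probability $0.9$. Rounding the messages to finite strings costs at most another $\alpha/4$. The total error is at most $\alpha$ with probability at least $0.7$. ∎

### B.2 Proof of Theorem 2

Suppose that a private protocol violates the claimed bound. Hospital $h$ holds $\bar n_h=Rn_h$ independent visits, and the transcript is private with respect to each of them. For large $C$, both hospitals satisfy
$$\bar n_h\le\frac{N_h\sqrt{t_h}}{\varepsilon q^2}.\tag{4}$$
In the case $\delta=0$, both satisfy instead
$$\bar n_h\le\frac{N_ht_h}{\varepsilon q}.\tag{5}$$
Let $\Psi=\operatorname{sign}(\hat T)$. We show that $\mathbb E\Psi$ hardly depends on $\zeta$.

**Step 1: Hybrid experiments.** Fix $\zeta$ and order the $JN_2$ labels. In hybrid $r$, the first $r$ labels are drawn as in Section 3.3, and the rest are independent uniform signs. The protocol is run on records from the resulting populations. Hybrid 0 does not depend on $\zeta$. In every hybrid, the parameters have their Gaussian prior.

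Let $(G,j)$ be label number $r+1$. From now on we work in hybrid $r$. The density of hybrid $r+1$ with respect to it is $1+\zeta v_{G,j}m_{G,j}$. By (3), the change in $\mathbb E\Psi$ has magnitude
$$\big|\mathbb E[\Psi v_{G,j}m_{G,j}]\big|\le2^{-q}+\frac1{\sqrt g}\sum_{i\in G}\big|\mathbb E[\Psi v_{G,j}\kappa_{ij}]\big|.\tag{6}$$

**Step 2: Conditional independence.** Fix $i\in G$ and condition on all parameters except $\sigma_i$ and $\tau_j$. Let $O=(v,\Pi)$ consist of all labels and the transcript.

The label $v_{G,j}$ is uniform in this hybrid. The law of every other label depends on at most one of $\sigma_i$ and $\tau_j$. Given the labels, the law of each hospital's records depends only on its own parameters. By the rectangle property, the following two collections are therefore independent given $O$:

- $\sigma_i$, together with the records and coins of hospital 1;
- $\tau_j$, together with the records and coins of hospital 2.

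Let $f^1_O$ and $f^2_O$ be the posterior densities of $\sigma_i$ and $\tau_j$ with respect to their priors. Define
$$\mathcal G_1=\{f_O^1(\sigma_i)\le e^{t_1}\},\qquad\mathcal G_2=\{f_O^2(\tau_j)\le e^{t_2}\}.$$

**Step 3: Both posteriors are flat.** We claim that
$$\Pr[\mathcal G_h^c]\le2^{-q}+\delta\sqrt d/\varepsilon.\tag{7}$$
Write $\theta$ for $\sigma_i$ if $h=1$ and for $\tau_j$ if $h=2$. By Step 2, we may also condition on the other of these two parameters without changing the posterior of $\theta$. Then
$$\nabla p(v,\pi\mid\theta)=p(v,\pi\mid\theta)\,S+p(v\mid\theta)\nabla p(\pi\mid v,\theta),\tag{8}$$
where $S=\nabla\log p(v\mid\theta)$.

Given $\theta$, the vector $S$ is a sum of independent centered terms $\zeta v_e\nabla m_e/(1+\zeta v_em_e)$. There is one term for each label $e$ whose law depends on $\theta$. Since $|m_e|\le1/2$, each term has norm at most $2\|\nabla m_e\|$.

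If a function $A$ takes values in an interval of length $\omega$, then $\|\nabla_\theta\mathbb EA(\theta+\eta z)\|\le\omega/(2\eta)$. We apply this to $m_e$.

- For $h=1$, one reading changes $U$ by at most $2/\sqrt g$, so we can take $\omega=1/\sqrt g$. There are at most $N_2$ terms.
- For $h=2$, we can take $\omega=1$. There are at most $J$ terms.

In both cases, the squared bounds on the terms sum to at most
$$V=\frac{t_h}{q^4\eta^2}=O(t_h/q^2).$$
Thus $\mathbb E[\|S\|\mid\theta]\le\sqrt V$, and McDiarmid's inequality gives $\Pr[\|S\|>(1+u)\sqrt V]\le e^{-u^2/2}$ for $u\ge0$. Integrating this tail shows that every event $E$ satisfies
$$\mathbb E[\|S\|\mathbf 1_E]\le2\Lambda\sqrt V\,\Pr[E]+2^{-q}\sqrt V.\tag{9}$$

Apply Lemma 2 to the last term of (8), for each fixed $v$ and $\theta$. Together with (9), this proves (2) with
$$L=2\Lambda\sqrt V+\frac{2\varepsilon\bar n_h}{\eta N_h},\qquad\beta=2^{-q}\sqrt V+\frac{2\delta\bar n_h\sqrt{D_h}}{\eta N_h}.$$
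By (4), we have $L=o(\sqrt{t_h})$ and $\beta/\sqrt{t_h}=o(2^{-q}+\delta\sqrt d/\varepsilon)$. Lemma 3 with $s=t_h/2$ now gives (7).

In the case $\delta=0$, apply Lemma 3 to the labels alone, using (9). The posterior density given $v$ is at most $e^{t_h/2}$, except with probability $2^{-q}$. By the second part of Lemma 2 and by (5), observing $\Pi$ multiplies this density by at most $e^{2t_h/q}\le e^{t_h/2}$. So (7) holds in this case too.

**Step 4: Flat posteriors hide the score.** Suppose that hospital 2 computes $\hat T$. The other case is symmetric. Take fresh readings $x$ of $\sigma_i$ and $y$ of $\tau_j$.

Given $O$, the law of $x$ restricted to $\mathcal G_1$ is at most $e^{t_1}$ times the uniform law. The corresponding statement holds for $y$ and $\mathcal G_2$. By Lemma 1(b), the vector $w=\mathbb E[\mathbf 1_{\mathcal G_1}\chi_1(x)\mid O]$ has norm at most $e\sqrt{t_1}$. Step 2 and a second use of Lemma 1(b) give
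$$\big|\mathbb E[\Psi v_{G,j}\mathbf 1_{\mathcal G_1}\mathbf 1_{\mathcal G_2}Z(x,y)\mid O]\big|\le2^{-q}\,\mathbb E\big[\mathbf 1_{\mathcal G_2}|\langle w,\chi_2(y)\rangle|\ \big|\ O\big]\le e^2d\,2^{-q}.$$

Now average over $O$ and the fixed parameters. We have $\mathbb E[\Psi v_{G,j}\kappa_{ij}]=\mathbb E[\Psi v_{G,j}K_0(x,y)]$. Outside $\mathcal G_1\cap\mathcal G_2$, use $|K_0|\le1$ and (7). On $\mathcal G_1\cap\mathcal G_2$, replace $K_0$ by $Z/\Lambda$ using (3). This gives
$$\big|\mathbb E[\Psi v_{G,j}\kappa_{ij}]\big|=O\big(d\,2^{-q}+\delta\sqrt d/\varepsilon\big).\tag{10}$$

**Step 5: Summing over hybrids.** There are $JN_2\le gd^2$ labels. By (6) and (10), the values of $\mathbb E\Psi$ in the first and last hybrids differ by
$$O\Big(\frac{d^2}{\alpha^3}\Big(d\,2^{-q}+\frac{\delta\sqrt d}\varepsilon\Big)\Big)=O(d^{-1/2})=o(1).$$
Here we used $2^{-q}\le(\alpha/d)^{10}$ and Assumption 1. Hence the values of $\mathbb E\Psi$ for $\zeta=1$ and $\zeta=-1$ differ by $o(1)$.

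If the protocol were $\alpha$-accurate, Lemma 4 would give $\Pr[\Psi=\zeta]\ge2/3-o(1)$ for both signs. The two values would then differ by at least $2/3-o(1)$, a contradiction. ∎

### B.3 Proof of Theorem 3

By decreasing $c$, we may assume that $D$ is large. Index the shattered records as $b_{j,s}$, with $j\in[D]$ and $s\in\{\pm1\}$. For each $x\in\{\pm1\}^D$, choose $a_x$ with $K(a_x,b_{j,s})=sx_j$.

Draw $\sigma\in\mathbb R^D$ from the standard Gaussian law $\gamma$. Let $\mu(u)=2\Phi(u)-1$, where $\Phi$ is the standard normal distribution function. The populations are as follows.

- A record at hospital 1 is $a_x$, where $x=\operatorname{sign}(\sigma+z)$ for a fresh standard Gaussian $z$.
- A record at hospital 2 is $b_{j,s}$, where $j$ is uniform and $s$ has mean $\zeta\mu(\sigma_j)/2$.

Then $T=\frac\zeta{2D}\sum_j\mu(\sigma_j)^2$. Each $\mu(\sigma_j)$ is uniform on $[-1,1]$, so $T$ concentrates at $\zeta/6$. Accuracy forces the values of $\mathbb E\Psi$ for the two signs to differ by at least $1/2$, where $\Psi=\operatorname{sign}(\hat T)$.

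Replace the signs $s$ at hospital 2 by uniform signs, one record at a time. Consider a step that changes the record $b_{j,s}$, and work in the hybrid where this $s$ is uniform. Let $O$ consist of $\Pi$ and the other records of hospital 2. By the rectangle property, $(j,s)$ and $\sigma$ are independent given $O$.

Put $w_i(O)=\mathbb E[\mu(\sigma_i)\mid O]$. Since $\Psi$ is a function of $\Pi$, the step changes $\mathbb E\Psi$ by $\frac12|\mathbb E[\Psi s\,w_j(O)]|$. Compare with the run that uses an independent copy of this record, in which the expectation is zero. By (1),
$$\tfrac12\big|\mathbb E[\Psi s\,w_j(O)]\big|\le\mathbb E\|w(O)\|/\sqrt D+\delta.\tag{11}$$

Let $\varphi=\Phi'$ and $A(u)=\varphi(u)^{-1}\int_u^\infty\mu\varphi$. Since $\mu$ is odd and $|\mu|\le1$, we have $|A|\le\sqrt{\pi/2}$. Integration by parts gives
$$\int\mu(\sigma_i)\,p(o\mid\sigma)\,d\gamma=\int A(\sigma_i)\,\partial_ip(o\mid\sigma)\,d\gamma.$$
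Hence $\mathbb E\|w(O)\|\le2\sum_o\int\|\nabla p(o\mid\sigma)\|\,d\gamma$.

Split this gradient as in (8). The score of hospital 2's other records is a sum of at most $n$ conditionally independent centered vectors of norm at most 1, so it contributes at most $\sqrt n$. By Lemma 2 with $N=\eta=\varepsilon=1$, the transcript contributes at most $2n(1+\delta\sqrt D)$.

Summing (11) over the $n$ steps gives a total change of $O(n^2/\sqrt D+n^2\delta)$. The hybrid with all signs uniform does not depend on $\zeta$, so this quantity must be $\Omega(1)$. For small $c$, it follows that $n\ge cD^{1/4}$. ∎
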